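# The Number of Mixed Best-Reply Matching Equilibria in Symmetric Two-Strategy Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the best-reply matching equilibria of a game, which are the steady states of the continuous time limit of the adjustment process of Kosfeld, Droste, and Voorneveld (2002). With two players, at most one of them is asymptotically stable. For every large $n$ we construct a symmetric game with two strategies and $n+1$ players that has at least $n^{2/3}/100$ asymptotically stable, completely mixed equilibria. The exponent in this statement cannot be raised. If $n$ is prime, or has a prime factor of size at least $n^{2/3}$, then every symmetric two-strategy game has $O(n^{2/3}\log^3 n)$ equilibria that are not pure. For arbitrary $n$ we prove the weaker bound $O(n^{6/7}\log^2 n)$, which improves to $O(n^{4/5}\log^2 n)$ when best replies are unique. *Journal of Economic Literature* Classification Numbers: C62, C72, D83.

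## 1 Introduction

In this paper, we ask how many different outcomes myopic adjustment to best replies can have. In the process of Kosfeld *et al.* (2002), each player moves a fixed share of probability to the strategies that are best replies to the latest play of the opponents. Under frequent play and slow adjustment, behavior in finite time follows a system of differential equations. Its steady states are the best-reply matching equilibria of Droste *et al.* (2003).

For two players the picture is complete. The equilibria form a convex set, and the face of each minimal curb set contains exactly one of them. By a result of Hofbauer (Kosfeld *et al.*, 2002, Proposition 12), every trajectory converges. In particular, at most one equilibrium is asymptotically stable. We examine how much of this survives in the simplest games with many players, namely symmetric games in which each of $n+1$ players has two strategies.

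Convergence survives, and every equilibrium is either pure or symmetric and completely mixed. Uniqueness fails badly: for every large $n$ there is a game with at least $n^{2/3}/100$ asymptotically stable mixed equilibria. Our main result is that this example is optimal up to a factor $O(\log^3 n)$ whenever $n$ has a prime factor of size at least $n^{2/3}$. These integers include the primes and have density $\log(3/2)$ (Dickman, 1930). For the other integers we do not determine the exponent, but we show that it is at most $6/7$.

The exponent reflects the ordinal nature of the process. Symmetric mixed Nash equilibria are the zeros of a polynomial of degree $n$ whose Bernstein coefficients are payoff differences. These coefficients are arbitrary, so there can be $n$ such equilibria. Mixed best-reply matching equilibria are the fixed points of a polynomial whose Bernstein coefficients record only which strategy is better. We know of no earlier general bound on the number of these fixed points that improves on the order $n$.

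The same polynomials appear in sampling best response dynamics (Sandholm, 2001; Oyama *et al.*, 2015) and in reliability theory. Moore and Shannon (1956) show that a nondecreasing sequence of zeros and ones gives at most one interior fixed point. We impose no monotonicity.

Borwein *et al.* (1999) and Jacob and Nazarov (2024) solve the corresponding counting problem in the power basis. There the largest number of zeros in $[0,1]$ of a polynomial with coefficients $\pm1$ is of order $\sqrt n$. Von zur Gathen and Roche (1997) and Sun and Wang (2026) study the degree of symmetric Boolean functions. In our terms, they bound the order of contact of a Bernstein polynomial with a constant at the single point $1/2$, whereas we have to control crossings of the diagonal anywhere in the interval.

Our example relies on sigma-delta quantization (Daubechies and DeVore, 2003), and specifically on the rounding rule of Güntürk (2003). The idea of applying such rules to Bernstein coefficients is due to Güntürk and Li (2021). We let the order of the rule grow with $n$ and apply it to an oscillating target. The upper bounds need different tools. Many equilibria force the best replies to satisfy an exact linear recurrence, by a determinant argument in the tradition of Pólya (1928). The theorem of Dobrowolski (1979) on heights of algebraic numbers then restricts this recurrence.

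Section 2 describes the model, and Section 3 reduces equilibrium and stability to properties of one polynomial. Section 4 contains the example and Section 5 the upper bounds. Section 6 states what remains open.

## 2 Model

There are $n+1$ players, where $n\ge3$, and each has the pure strategies $0$ and $1$. We consider the class $\mathcal G_n$ of games in which the set of best replies is the same for all players and depends only on the number $k$ of opponents who play $1$. For $k=0,\dots,n$ let

$$
b_k=\begin{cases}1&\text{if only strategy }1\text{ is a best reply,}\\ 0&\text{if only strategy }0\text{ is a best reply,}\\ 1/2&\text{if both are best replies.}\end{cases}
$$

Every such sequence arises from a symmetric game: let strategy $1$ pay $b_k$ and let strategy $0$ pay $1/2$. The game has *no ties* if $b_k\in\{0,1\}$ for all $k$.

Let $x_i$ be the probability with which player $i$ chooses $1$. When $k$ opponents have played $1$, the adjustment rule replaces $x_i$ by $(1-\theta)x_i+\theta b_k$, where $0<\theta<1$. Define

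$$
f(y_1,\dots,y_n)=\sum_{s\in\{0,1\}^n}b_{s_1+\dots+s_n}\prod_{j=1}^n y_j^{s_j}(1-y_j)^{1-s_j}.
$$

The continuous time limit of the process (Kosfeld *et al.*, 2002, equation (4)) is

$$
\dot x_i=\theta\,\big(f(x_{-i})-x_i\big),\qquad i=1,\dots,n+1. \tag{1}
$$

**Definition 1** *A profile is a best-reply matching equilibrium if $x_i=f(x_{-i})$ for all $i$. It is called mixed if it is not pure. The number of mixed best-reply matching equilibria of $G\in\mathcal G_n$ is denoted by $Z(G)$.*

Write $p_k(x)=\binom nk x^k(1-x)^{n-k}$ and $a_k=b_k-k/n$. Both are set to zero for integers $k$ outside $[0,n]$. Let

$$
F(x)=f(x,\dots,x)-x=\sum_k a_k\,p_k(x). \tag{2}
$$

We have $|a_k|\le1$ and $2na_k\in\mathbb Z$. Since $a_1\neq0$, the polynomial $F$ is not identically zero.

## 3 Stability Analysis

Although (1) allows the players to behave differently, its mixed steady states are governed by $F$ alone.

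**Proposition 2** *Let $G\in\mathcal G_n$.*

*(a) The mixed best-reply matching equilibria are exactly the profiles $(x,\dots,x)$ with $0<x<1$ and $F(x)=0$.*

*(b) Such an equilibrium is asymptotically stable under (1) if $F'(x)<0$.*

*(c) Every trajectory of (1) converges to a best-reply matching equilibrium.*

**Proof.** For $i\ne j$, let $K$ be the random number of players other than $i$ and $j$ who play $1$, and let $\delta_{ij}=E[b_{K+1}-b_K]\ge-1$. Then $f(x_{-i})-f(x_{-j})=\delta_{ij}(x_j-x_i)$, so

$$
\dot x_i-\dot x_j=-\theta(1+\delta_{ij})(x_i-x_j). \tag{3}
$$

The difference $b_{k+1}-b_k$ cannot equal $-1$ for two consecutive values of $k$. Hence $\delta_{ij}>-1$ as soon as a third player randomizes.

Consider an equilibrium in which player $1$ randomizes. By (3), all other players use a common probability $y$. If $y=0$, then $x_1=b_0$, so $b_0=1/2$. The equilibrium condition of player $2$ then gives $y\ge1/4$, a contradiction. The case $y=1$ is excluded in the same way. Thus everybody randomizes, and (3) gives $x_1=y$. This proves (a).

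At such an equilibrium all $\delta_{ij}$ equal some $\delta>-1$. The Jacobian of (1) has diagonal entries $-\theta$ and off-diagonal entries $\theta\delta$. Its eigenvalues are $\theta(n\delta-1)=\theta F'(x)$ and $-\theta(1+\delta)<0$, which proves (b).

By (3), every difference $x_i-x_j$ converges along a trajectory. The limit set, which is connected and invariant, therefore lies on a line parallel to the diagonal. If some difference has a nonzero limit, then $\delta_{ij}=-1$ throughout the limit set. A third player is then pure at each of its points, so it is a single point. Otherwise $\dot x_1=\theta F(x_1)+o(1)$. In that case $x_1$ eventually crosses any level at which $F\ne0$ in only one direction. Since $F$ has finitely many zeros, $x_1$ converges. The limit of a convergent trajectory is a steady state. $\square$

## 4 Games with Many Equilibria

We choose the best replies so that $f(x,\dots,x)$ equals $x$ plus a small and rapid oscillation. The following rounding weights are those of Güntürk (2003). We include the estimates for completeness.

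**Lemma 3** *For $r\ge1$ and $0\le j<r$, let $m_j=1+16j^2$ and $\lambda_j=\prod_{l\ne j}m_l/(m_l-m_j)$, where $l$ ranges over $0,\dots,r-1$. Then $\sum_j|\lambda_j|\le3/2$, and for all real $t$,*

$$
\Big|1-\sum_j\lambda_je^{\mathrm i m_jt}\Big|\le(17r|t|)^r. \tag{4}
$$

**Proof.** We have $\lambda_0=\prod_{l=1}^{r-1}(1+1/(16l^2))\le e^{\pi^2/96}$. For $j\ge1$,

$$
|\lambda_j|\le\frac{e^{\pi^2/96}}{16j^2}\prod_{\substack{1\le l<r\\ l\ne j}}\frac{l^2}{|l^2-j^2|}
=\frac{e^{\pi^2/96}}{16j^2}\cdot\frac{2\,((r-1)!)^2}{(r-1-j)!\,(r-1+j)!}\le\frac{e^{\pi^2/96}}{8j^2}.
$$

The sum is therefore at most $e^{\pi^2/96}(1+\pi^2/48)<3/2$.

The $\lambda_j$ are the Lagrange weights for extrapolating from the nodes $m_j$ to $0$. Apply the Lagrange remainder formula to $s\mapsto\cos ts$ and $s\mapsto\sin ts$. It bounds the left side of (4) by $2|t|^r\prod_jm_j/r!$. Since $\prod_jm_j\le17^{r-1}((r-1)!)^2$, inequality (4) follows. $\square$

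**Proposition 4** *For every sufficiently large $n$, some game in $\mathcal G_n$ without ties has at least $n^{2/3}/100$ asymptotically stable, completely mixed best-reply matching equilibria.*

**Proof.** Let $r=\lfloor n^{1/3}/25\rfloor$ and $\tau=n^{-1/3}/3$. Let $\bar y_k$ be the point of $[1/3,2/3]$ closest to $k/n$, and put

$$
y_k=\bar y_k+\tfrac1{12}\cos\tau k\in[1/4,3/4].
$$

Set $v_k=0$ for $k<0$. For $k=0,\dots,n$ in turn, choose $b_k\in\{0,1\}$ to minimize the absolute value of

$$
v_k=y_k+\sum_j\lambda_jv_{k-m_j}-b_k.
$$

If all earlier $|v_l|$ are at most $1/2$, then $y_k+\sum_j\lambda_jv_{k-m_j}\in[-1/2,3/2]$. By induction, $|v_k|\le1/2$ for all $k$. We study the resulting polynomial $F$ for $x\in[2/5,3/5]$.

First, we bound the rounding error. Let $\varphi(x,t)=1-x+xe^{\mathrm it}$, so that $\varphi^n=\sum_kp_k(x)e^{\mathrm ikt}$. Then

$$
\begin{aligned}
\sum_{k=0}^n(y_k-b_k)p_k(x)&=\sum_{k=0}^nv_k\Big(p_k(x)-\sum_j\lambda_jp_{k+m_j}(x)\Big)\\
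&=\sum_{k=0}^n\frac{v_k}{2\pi}\int_{-\pi}^{\pi}\varphi(x,t)^ne^{-\mathrm ikt}\Big(1-\sum_j\lambda_je^{-\mathrm im_jt}\Big)dt.
\end{aligned} \tag{5}
$$

For $|t|\le\pi$ we have $|\varphi|^2=1-4x(1-x)\sin^2(t/2)\le e^{-t^2/11}$. Hence $|\varphi|^{n-1}\le e^{-nt^2/25}$ for $n\ge9$. Maximizing over $t$ gives

$$
(17r|t|)^re^{-nt^2/25}\le(1445\,r^3/n)^{r/2}\le e^{-r}.
$$

By (4), the expression (5) and its derivative in $x$ are $O(n^2e^{-r})$.

Second, $\bar y_k\ne k/n$ only if $|k/n-x|\ge1/15$. Hoeffding's inequality and the bound $|p_k'(x)|\le5np_k(x)$ show that $\sum_k\bar y_kp_k(x)-x$ and its derivative are $O(ne^{-2n/225})$.

Third, write $\varphi(x,\tau)^n=A(x)e^{\mathrm i\psi(x)}$ with $A>0$ and $\psi$ smooth. Then $\sum_kp_k(x)\cos\tau k=A(x)\cos\psi(x)$, and

$$
A\ge\cos^n(\tau/2)\ge e^{-n^{1/3}/36},\qquad |A'|\le nA,\qquad \psi'=\frac{n\sin\tau}{|\varphi(x,\tau)|^2}\ge n\sin\tau .
$$

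Since $1/25>1/36$, the three steps give

$$
12F(x)/A(x)=\cos\psi(x)+\varepsilon(x),
$$

where $|\varepsilon|\le1/2$ and $|\varepsilon'|\le1/2$ for large $n$.

Consider an interval on which $\psi$ runs from $2\pi l$ to $(2l+1)\pi$, with $l$ an integer. On it $F$ changes sign. At a zero we have $|\cos\psi|\le1/2$, so $\sin\psi\ge\sqrt3/2$ and $12F'/A=-\psi'\sin\psi+\varepsilon'<0$. By Proposition 2 this zero is an asymptotically stable equilibrium. The interval $[2/5,3/5]$ contains at least $n\sin\tau/(10\pi)-2$ disjoint intervals of this kind. As $30\pi<100$, this exceeds $n^{2/3}/100$ for large $n$. $\square$

## 5 Upper Bounds

We now turn to the main result.

**Proposition 5** *There is a constant $C$ such that the following holds for all $n\ge3$ and $G\in\mathcal G_n$.*

*(a) If $n$ has a prime factor $p\ge n^{2/3}$, then $Z(G)\le Cn^{2/3}\log^3n$.*

*(b) If $G$ has no ties, then $Z(G)\le Cn^{4/5}\log^2n$.*

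*(c) In all cases, $Z(G)\le Cn^{6/7}\log^2n$.*

The proof occupies this section. Since $Z(G)\le n$, we may assume that $n$ is large. We write $\ell=\log n$ and let $\rho$ be a number with

$$
\ell^2n^{-1/3}\le\rho\le1/100. \tag{6}
$$

All implied constants, and the meaning of "large", are independent of $G$ and $\rho$.

### 5.1. Flatness

**Definition 6** *The polynomial $F$ is $\rho$-flat if there is an $x\in[0,1]$ such that $|F(z)|\le e^{-n\rho^2}$ for all complex $z$ with $|z-x|\le\rho$.*

**Lemma 7** *If $F$ is not $\rho$-flat, then $Z(G)=O(n\rho\ell)$.*

**Proof.** Let $x=j\rho$ with $1\le j\le\lceil1/(2\rho)\rceil$, and let $z=s+\mathrm it$ satisfy $|z-x|\le5\rho$. If $j\ge10$, then $s\ge j\rho/2$ and $1-s\ge1/4$, so

$$
|z|+|1-z|\le1+\frac{t^2}{2s}+\frac{t^2}{2(1-s)}\le1+\frac{75\rho}{j}.
$$

If $j<10$, then $|z|+|1-z|\le1+30\rho$. By (2), $|F(z)|\le(|z|+|1-z|)^n\le e^{O(n\rho/j)}$ in both cases.

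Choose $z_0$ with $|z_0-x|\le\rho$ and $|F(z_0)|>e^{-n\rho^2}$. Jensen's formula on the disc of radius $4\rho$ about $z_0$ shows that $F$ has $O(n\rho^2+n\rho/j)$ zeros within distance $2\rho$ of $z_0$. These include all zeros in $[x-\rho,x+\rho]$. Summing over $j$ gives $O(n\rho\ell)$ zeros in $[0,1/2]$. The interval $[1/2,1]$ is treated in the same way. $\square$

### 5.2. A Linear Recurrence

In Lemmas 8–11 we assume that $F$ is $\rho$-flat, with center $x$. Define

$$
w=\Big\lfloor\frac{n\rho}{20}\Big\rfloor,\quad D=\Big\lfloor\frac{n\rho^2}{1000\ell}\Big\rfloor,\quad \omega=\sqrt{\frac{D}{2n}},\quad L=\Big\lceil\frac{64\ell}{\omega^2}\Big\rceil,\quad N=\lceil5L\ell\rceil,\quad \eta=e^{-n\rho^2/300}.
$$

Then $\omega$, $L$, and $N$ are of order $\rho/\sqrt\ell$, $\ell^2/\rho^2$, and $\ell^3/\rho^2$, respectively. Since $n\rho^3\ge\ell^6$ by (6), we have

$$
D+L+N=o(w),\qquad L\omega=o(D),\qquad \ell^2\sqrt N=o(n\rho^2). \tag{7}
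$$

A Laurent polynomial $P(z)=\sum_jc_jz^j$ acts on two-sided sequences by $(Pa)_k=\sum_jc_ja_{k+j}$. We write $\|P\|=\sum_j|c_j|$. The next lemma says that, near some index, the sequence $a$ has almost no slowly varying component.

**Lemma 8** *There are an integer $k_0$ with $[k_0-5w,k_0+5w]\subset[0,n]$ and an integer-valued random variable $\xi$ with the following properties.*

*(a) $\Pr(|\xi|>w)\le\eta/2$, and $|E\,a_{k+\xi}|\le\eta/2$ whenever $|k-k_0|\le5w$.*

*(b) If $P$ is a polynomial and $[k,k+\deg P]\subset I:=[k_0-3w,k_0+3w]$, then*

$$
|(Pa)_k|\le n\Big(\max_{\omega\le|t|\le\pi}|P(e^{\mathrm it})|+e^{-D}\max_t|P(e^{\mathrm it})|\Big).
$$

**Proof.** Write $F(x+h)=\sum_lc_lh^l$. Cauchy's estimate gives $|c_l|\le e^{-n\rho^2}\rho^{-l}$. The function $g(y)=f(y)-\frac1n\sum_jy_j$ is symmetric, is affine in each variable, and equals $F$ on the diagonal. Therefore

$$
g(x+h_1,\dots,x+h_n)=\sum_{l=0}^n c_l\binom nl^{-1}e_l(h_1,\dots,h_n),
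$$

where $e_l$ is the elementary symmetric polynomial of degree $l$.

Let $m=n-10w$ and $0\le j\le10w$. Evaluate $g$ at the profile in which $m$ opponents use $x$, $j$ opponents play $1$, and the rest play $0$. The value is $E\,a_{j+X}$, where $X$ is binomial with parameters $m$ and $x$. At this profile at most $10w$ of the $h_i$ are nonzero, and all satisfy $|h_i|\le1$. Hence $|e_l|\le\binom{10w}l\le\binom nl(\rho/2)^l$, and

$$
|E\,a_{j+X}|\le2e^{-n\rho^2}\le\eta/2 .
$$

Put $\xi=X-\lfloor mx\rfloor$ and $k_0=\lfloor mx\rfloor+5w$. Hoeffding's inequality gives $\Pr(|\xi|>w)\le2e^{-2w^2/n}\le\eta/2$. This proves (a).

For (b) we use a maximally flat filter of the type introduced by Herrmann (1971). Let $Y(z)=x(1-x)(2-z-z^{-1})$, so that $1-Y=(1-x+xz)(1-x+xz^{-1})$. If $\xi'$ is an independent copy of $\xi$, then by (a)

$$
|((1-Y)^ma)_k|=|E\,a_{k+\xi-\xi'}|\le\eta\qquad\text{for }|k-k_0|\le4w.
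$$

Define

$$
\Lambda=\sum_{l=0}^D\binom{m+D}{l}Y^l(1-Y)^{m+D-l}.
$$

We have $\|Y\|\le1$, $\|1-Y\|=1$, and $m+D\le n$. So $\Lambda=\Psi\cdot(1-Y)^m$, where $\Psi$ has exponents in $[-D,D]$ and $\|\Psi\|\le(n+1)^D\le e^{n\rho^2/500}$. It follows that

$$
|(\Lambda a)_k|\le e^{-n\rho^2/750}\le e^{-D}\qquad\text{for }k\in I. \tag{8}
$$

On the unit circle, $y=Y(e^{\mathrm it})$ lies in $[0,1]$ and is at most $t^2/4$. The number $1-\Lambda(e^{\mathrm it})$ is the probability of more than $D$ successes in $m+D$ trials with success probability $y$. It therefore lies in $[0,1]$, and for $|t|\le\omega$ it is at most $\binom nDy^D\le(e/8)^D\le e^{-D}$.

Now split $Pa=P\Lambda a+P(1-\Lambda)a$. By (8), the first term is at most $\|P\|e^{-D}$ in absolute value at $k$. The Cauchy–Schwarz inequality and Parseval's identity give $\|P\|\le\sqrt{n+1}\max|P|$, and they bound the second term by $\sqrt{n+1}\max|P(1-\Lambda)|$. Both maxima are over the unit circle. Together with the bounds on $1-\Lambda$, this proves (b). $\square$

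Because the numbers $2na_k$ are integers, this estimate yields an exact relation.

**Lemma 9** *There are a nonzero rational sequence $(u_k)_{k\in\mathbb Z}$ and a monic rational polynomial $R$ of degree $d\le L$, with $R(0)\ne0$, such that*

$$
u_k=a_k\quad\text{for }k\in J:=[k_0-2w,k_0+2w],
$$

*and such that a rational polynomial $P$ satisfies $Pu=0$ if and only if $R$ divides $P$.*

**Proof.** Let $T_j$ be the Chebyshev polynomial of degree $j$, and let $\kappa=\cos(\omega/2)$. Put $P_0=1$, and for $j\ge1$ let

$$
P_j(e^{\mathrm it})=2\kappa^je^{\mathrm ijt/2}\,T_j\big(\cos(t/2)/\kappa\big).
$$

This defines a monic polynomial of degree $j$. Its modulus is at most $2\kappa^j\le2e^{-j\omega^2/8}$ for $\omega\le|t|\le\pi$. On the whole circle it is at most $2(1+\sin(\omega/2))^j\le2e^{j\omega/2}$. Since $L\omega\le D$ by (7), Lemma 8(b) gives

$$
|(P_ja)_k|\le4ne^{-j\omega^2/8}\qquad\text{if }j\le L\text{ and }[k,k+L]\subset I.
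$$

Form a square matrix from any $L+1$ columns $2n(a_k,\dots,a_{k+L})^{\top}$ with $[k,k+L]\subset I$. Its determinant is an integer. As the $P_j$ are monic, replacing each $a_{k+j}$ by $(P_ja)_k$ leaves the determinant unchanged. Its absolute value is thus at most

$$
(L+1)!\,(8n^2)^{L+1}e^{-\omega^2L(L+1)/16}\le\big(8n^3e^{-\omega^2L/16}\big)^{L+1}\le(8/n)^{L+1}<1 .
$$

All these determinants therefore vanish. So some nonzero rational polynomial $Q$ of degree at most $L$ satisfies $(Qa)_k=0$ whenever $[k,k+L]\subset I$.

Divide $Q$ by a power of $z$ so that $Q(0)\ne0$. Since $L\le w$, the resulting recurrence holds throughout $J$. Running it in both directions extends the restriction of $a$ to $J$ to a sequence $u$ with $Qu=0$. This sequence is nonzero, because $a_k=0$ for at most three indices in $[0,n]$. Let $R$ be the monic generator of the ideal of rational polynomials that annihilate $u$. It divides $Q$, which gives the remaining claims. $\square$

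We shall use the following consequence twice. If $Pu$ vanishes at $d$ consecutive integers, then $Pu=0$, because $Pu$ is annihilated by $R$ and $R(0)\ne0$.

### 5.3. The Roots of the Recurrence

**Lemma 10** *$R(1)\ne0$.*

**Proof.** First, we find a multiple of $R$ with small coefficients by Siegel's pigeonhole argument. There are $2^{N+1}$ polynomials $P$ of degree at most $N$ with coefficients in $\{0,1\}$. For each of them, the numbers $2n(Pu)_k$ with $k_0\le k<k_0+d$ are integers of absolute value at most $2n^2$. As $(4n^2+1)^L\le n^{3L}<2^{N+1}$, two polynomials give the same $d$ numbers. Take their difference and divide it by a power of $z$. We obtain a polynomial $M=\sum_{j=0}^Nc_jz^j$ with $c_j\in\{-1,0,1\}$, $|c_0|=1$, and $Mu=0$.

Second, we bound the multiplicity $\mu$ of $1$ as a root of $M$ by a standard argument (cf. Borwein *et al.*, 1999). If $\mu\ge1$, then $\sum_jc_jq(j)=0$ for every polynomial $q$ of degree less than $\mu$. Take $q(j)=T_{\mu-1}\big((N+1-2j)/(N-1)\big)$. Then $|q(j)|\le1$ for $1\le j\le N$, so

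$$
N\ge q(0)\ge\tfrac12e^{2(\mu-1)/\sqrt N}.
$$

Hence $\mu\le\ell\sqrt N$.

Third, we remove these roots one at a time. For $0\le j\le\mu$, the polynomial $M_j=M/(z-1)^j$ has integer coefficients. Each division multiplies the norm by at most $N$, so by (7)

$$
\|M_j\|\le n^{\mu+1}=e^{o(n\rho^2)}.
$$

Suppose that $M_ju=0$ and $j<\mu$. Then $M_{j+1}u$ is a constant $\beta$. Moreover, $(M_{j+1}a)_k=\beta$ for $|k-k_0|\le w$, so $2n\beta\in\mathbb Z$ and $|\beta|\le\|M_{j+1}\|$. By Lemma 8(a), the expectation $E(M_{j+1}a)_{k_0+\xi}$ differs from $\beta$ by at most $\eta\|M_{j+1}\|$, and it differs from $0$ by at most $\eta\|M_{j+1}\|/2$. Consequently $|\beta|\le2\eta\|M_{j+1}\|<1/(2n)$, and $\beta=0$.

By induction, $M_\mu u=0$. Thus $R$ divides $M_\mu$, and $M_\mu(1)\ne0$. $\square$

For the next lemma, let $h$ denote the absolute logarithmic Weil height. We use the following standard facts (Bombieri and Gubler, 2006, Chapter 1). The height is nonnegative, conjugate numbers have equal height, and $h(\alpha^w)=w\,h(\alpha)$. For a nonzero integer polynomial $Q$, the sum of the heights of its roots, counted with multiplicity, is at most $\log\max_{|z|=1}|Q(z)|$.

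We also use the theorem of Dobrowolski (1979) in the following form. There is an absolute constant $c>0$ such that every nonzero algebraic number $\alpha$ of degree $\delta$ that is not a root of unity satisfies

$$
\delta\,h(\alpha)\ge c/(\log3\delta)^3. \tag{9}
$$

**Lemma 11** *There is an absolute constant $C_0\ge1$ such that, if $\rho\ge C_0\ell^2n^{-1/3}$, every root of $R$ is a root of unity.*

**Proof.** Let $H_k=(2nu_{k+j+l})_{0\le j,l<d}$. Then $H_{k+1}=\Gamma H_k$, where $\Gamma$ is the companion matrix of $R$. The matrix $H_{k_0}$ is invertible, since otherwise a nonzero polynomial of degree less than $d$ would annihilate $u$. Both $H_{k_0}$ and $H_{k_0+w}$ involve only indices in $J$, so their entries are integers of absolute value at most $2n$.

Let $\alpha_1,\dots,\alpha_d$ be the roots of $R$. Then

$$
\det(zH_{k_0}-H_{k_0+w})=\det H_{k_0}\prod_{j=1}^d(z-\alpha_j^w)
$$

is a nonzero integer polynomial. On the unit circle its modulus is at most $d!\,(4n)^d\le n^{3L}$. Therefore

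$$
w\sum_jh(\alpha_j)\le3L\ell .
$$

Suppose that some $\alpha_j$ is not a root of unity. All its conjugates are roots of $R$, so the sum is at least $c/\ell^3$ by (9). This gives $w=O(L\ell^4)$, that is, $n\rho^3=O(\ell^6)$. For large $C_0$ this is false. $\square$

**Proof of Proposition 5.** By Lemma 7, it suffices to show in each case that $F$ is not $\rho$-flat for a suitable $\rho$. Suppose that it is, and put $\tilde b_k=u_k+k/n$ for $k\in\mathbb Z$. Then $\tilde b_k=b_k$ on $J$, and

$$
(R\tilde b)_k=\frac{R(1)\,k+R'(1)}{n}\qquad\text{for all }k\in\mathbb Z. \tag{10}
$$

For (a), take $\rho=C_0\ell^2n^{-1/3}$. By Lemmas 10 and 11, $R$ is a product of cyclotomic polynomials $\Phi_q$ with $q\ge2$. In particular, it has integer coefficients. Twice the left side of (10) is thus an integer for $k=k_0$ and $k=k_0+1$. It follows that $n$ divides $2R(1)$, and so the odd prime $p$ divides $R(1)$.

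Now $\Phi_q(1)$ is divisible by $p$ only if $q$ is a power of $p$, and in that case $\deg\Phi_q\ge p-1$. We obtain

$$
n^{2/3}-1\le p-1\le L=O(n^{2/3}/\ell^2),
$$

a contradiction.

For (b), let $\nu=2$ and $\Pi(y)=y(y-1)$. For (c), let $\nu=3$ and $\Pi(y)=y(y-1)(2y-1)$. In both cases take $\rho=\ell\,n^{-1/(2\nu+1)}$. Then $(L+2)^\nu=O(n^{2\nu/(2\nu+1)})=o(w)$.

Let $V$ be the span of the shifts of $u$ and of the two sequences $1$ and $k$. Its dimension is at most $L+2$. The sequence $\Pi(\tilde b_k)$ lies in the span of all termwise products of $\nu$ members of $V$. This span has dimension at most $(L+2)^\nu$, and the shift acts invertibly on it. By the Cayley–Hamilton theorem, $\Pi(\tilde b_k)$ satisfies a linear recurrence of order at most $(L+2)^\nu$ that can be run in both directions.

Since $\Pi(\tilde b_k)$ vanishes on $J$, it vanishes everywhere, and so $\tilde b$ is bounded. But the right side of (10) is unbounded by Lemma 10. This contradiction completes the proof. $\square$

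**Remark.** In the proof of (a), flatness cannot be excluded without some condition on $n$. Let $n=2q_1q_2q_3q_4$, where the $q_j$ are distinct odd primes within a factor two of each other. Put $\sigma=\sum_j1/q_j$ and $k^*=n/2-\sigma n/4$, which is an integer. By the Chinese remainder theorem, there are unique $\gamma_j(k)\in\{0,1/q_j,\dots,1-1/q_j\}$ for which

$$
S_k=\sum_j\gamma_j(k)+2(k-k^*)/n
$$

is an integer. For $|k-n/2|<\sigma n/4$ we have $0<S_k<4$, so we may set $b_k=(S_k-1)/2$. The other $b_k$ are arbitrary.

On this range, whose length is of order $n^{3/4}$, the sequence $a$ is a sum of four sequences with mean zero and periods $q_j$. Its frequencies $t\in[-\pi,\pi]$ are therefore at least of order $n^{-1/4}$ in absolute value. If $|z-1/2|\le\rho=o(n^{-1/4})$, each frequency contributes $O\big((\cos(t/2)+\rho|t|)^n\big)=e^{-\Omega(\sqrt n)}$ to $F(z)$. By Hoeffding's inequality, the indices outside the range contribute at most $e^{O(n\rho^2)-\Omega(\sqrt n)}$. So $F$ is $\rho$-flat. This example limits the method. It does not show that the bound in (a) fails for such $n$.

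## 6 Conclusion

In symmetric two-strategy games, the continuous time limit of myopic adjustment always converges, as it does with two players. It can, however, have polynomially many stable mixed outcomes. If $Z_n$ is the largest value of $Z(G)$ on $\mathcal G_n$, Propositions 4 and 5 give

$$
\liminf_{n\to\infty}\frac{\log Z_n}{\log n}=\frac23,\qquad \limsup_{n\to\infty}\frac{\log Z_n}{\log n}\le\frac67 .
$$

The ratio tends to $2/3$ along the integers with a prime factor of size at least $n^{2/3}$. The same statements hold if only asymptotically stable mixed equilibria are counted. We leave open whether the ratio tends to $2/3$ along all integers, and whether the logarithmic factor in Proposition 5(a) can be removed.
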